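# Minimax Wavelet Density Estimation for Associated Sequences under the FKG Lattice Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax rate under $L_r$-loss, $1\le r\le\infty$, for estimating a compactly supported marginal density in a ball of $B^s_{p,q}(\mathbb R)$, $s>1/p$. The observations satisfy the FKG lattice condition, and their covariances decay like $k^{-b}$ for an arbitrary $b>0$. We do not assume stationarity, mixing or the existence of joint densities. The bounds agree up to constants, except in boundary cases, where they agree up to a power of $\log N$. The exponents known for independent data persist for every $r$ if and only if $b\ge 1+1/(s-1/p)$. Below this threshold new rates appear, caused by the ends of the support.

## 1 Introduction

A random vector $(X_1,\dots,X_N)$ is *associated* when any two bounded, coordinatewise nondecreasing functions of it are nonnegatively correlated. This property is commonly derived from the *lattice condition*
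$$P(x\vee y)P(x\wedge y)\ge P(x)P(y) \tag{1.1}$$
of Fortuin, Kasteleyn and Ginibre (1971). We call the vector $\mathrm{MTP}_2$ if (1.1) holds for the mass function of $(t_1(X_1),\dots,t_N(X_N))$ whenever the $t_i$ are nondecreasing and finite-valued. A joint density satisfying (1.1) is sufficient, but singular laws are allowed. Examples are ferromagnetic spin systems, Markov chains with totally positive kernels, Gaussian vectors whose inverse covariance is an M-matrix, and coordinatewise nondecreasing transforms of these. See Karlin and Rinott (1980) and Fallat et al. (2017).

Suppose the $X_i$ have a common density $f$. Kernel estimators of $f$ under association were studied by Roussas (1991) and Bagai and Prakasa Rao (1995). Prakasa Rao (2003) bounded the mean squared $L_r$-loss of the linear wavelet estimator over Besov balls, assuming association and
$$u(n)=\sup_i\sum_{|k-i|\ge n}\operatorname{Cov}(X_i,X_k)\le Cn^{-\alpha}. \tag{1.2}$$
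His argument pays for the derivative of the scaling function, and it leaves the best possible rate open.

For independent data the rates are due to Donoho et al. (1996) and Delyon and Juditsky (1996). Viennet (1997) and Dedecker and Merlevède (2017) recover the independent rate for linear estimators under conditions on $\beta$-type coefficients that strengthen as $r$ grows. Gannaz and Wintenberger (2010) obtain nearly minimax rates by thresholding when dependence decays like $\exp(-ak^c)$.

We solve the minimax problem for $\mathrm{MTP}_2$ sequences with covariance decay of any order $b>0$. Condition (1.2) corresponds to $b=1+\alpha$, and $b\le1$ allows long-range dependence. Put
$$\sigma=s-1/p>0,\qquad s'=\sigma+1/r,$$
and define $D_N$ and $\delta_N$ as follows.

| | $D_N$ | $\delta_N$ |
|---|---|---|
| $0<b<1$ | $N^{-s/((1+1/b)s+1)}$ | $N^{-b/2}$ |
| $b=1$ | $(\log N/N)^{s/(2s+1)}$ | $(\log N/N)^{1/2}$ |
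| $1<b<1+1/\sigma$ | $N^{-s/(2s+1)}$ | $N^{-b/(b+1)}$ |
| $b\ge1+1/\sigma$ | $N^{-s/(2s+1)}$ | $(\log N/N)^{(\sigma+1)/(2\sigma+1)}$ |

Theorem 3.9 shows that, up to logarithms in boundary cases, the minimax rate is
$$R_N=\max(D_N,B_N),\qquad B_N=\delta_N^{\,s'/(\sigma+1)}.$$
One estimator attains it for all $r$ at once. The last row gives the rate for independent data. In the other rows, $\delta_N$ is the order of the mass of a bump at one end of the support that the whole sample can miss. Theorem 3.10 treats the linear estimator.

## 2 Preliminaries

Let $\phi$ and $\psi$ be an orthonormal scaling function and wavelet, supported in $[-L_0,L_0]$ and having more than $s$ continuous derivatives. Let $K_j$ be the set of $k$ for which $I_{jk}=2^{-j}[k-L_0,k+L_0]$ meets $[0,1]$. Then $2^j\le|K_j|\le C2^j$. We normalise the coefficients by
$$\alpha_{jk}=2^jE\phi(2^jX_1-k),\qquad a_{jk}=2^jE\psi(2^jX_1-k),$$
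and write $\hat\alpha_{jk},\hat a_{jk}$ for the corresponding sample means.

For $v\in\mathbb R^{K_j}$ put $|v|_r=(2^{-j}\sum_k|v_k|^r)^{1/r}$ and $|v|_\infty=\max_k|v_k|$. For $g=\phi$ or $\psi$,
$$\Big\|\sum_kv_kg(2^j\cdot-k)\Big\|_r\asymp|v|_r. \tag{2.1}$$
For this and the standard facts on Besov spaces used below, see Härdle et al. (1998).

For $0\le l\le j$, let $[v]_l$ be the mean of the $2^l$ largest of the $|v_k|$. This is a norm. **Throughout, $d=j-l$.** Hölder's inequality and a dyadic grouping of the ordered coordinates give
$$[v]_l\le2^{d/p}|v|_p,\qquad |v|_r\le C\sum_{l=0}^j2^{-d/r}[v]_l,\qquad |v|_\infty=[v]_0. \tag{2.2}$$

Let $\mathcal P_N$ be the class of laws satisfying the following conditions.

**(A1)** The vector $(X_1,\dots,X_N)$ is $\mathrm{MTP}_2$. For each $i$, the $n$-th largest of the numbers $\operatorname{Cov}(X_i,X_k)$, $k\ne i$, is at most $An^{-b}$.

**(A2)** The $X_i$ have a common density $f$ that vanishes outside $[0,1]$, and $\|f\|_{B^s_{p,q}(\mathbb R)}\le M$, where $1\le p,q\le\infty$ and $s>1/p$.

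The covariance bound in (A1) follows from $\operatorname{Cov}(X_i,X_k)\le C|i-k|^{-b}$. It also follows from (1.2), with $b=1+\alpha$, because at least half of any $n$ indices other than $i$ lie at distance at least $n/4$ from $i$.

Condition (A2) gives $|a_j|_p\le M_12^{-js}$ for a constant $M_1$. By the embedding into $B^\sigma_{\infty,\infty}$, it also gives $\|f\|_\infty\le C$ and, for $n=\lfloor\sigma\rfloor+1$,
$$\Big|\sum_{i=0}^n(-1)^i\binom ni f(x-it)\Big|\le C|t|^\sigma. \tag{2.3}$$
Constants $c,C>0$ depend only on $s,p,q,r,b,A,M$ and the wavelet, and $N$ is always sufficiently large.

The linear estimator is
$$\hat f_N=\sum_{k\in K_{j_0}}\hat\alpha_{j_0k}\,\phi(2^{j_0}\cdot-k). \tag{2.4}$$
To define the nonlinear estimator, put
$$\theta=\frac1b,\qquad\lambda=\frac\sigma{\sigma+1},\qquad\kappa=(\sigma+1)(\theta-\lambda),\qquad d_N=\frac{\log_2(1/\delta_N)}{\sigma+1}.$$
Thus $\kappa>0$ exactly when $b<1+1/\sigma$. Let $N'=N/\log N$ if $b=1$, and $N'=N$ otherwise. Define
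$$w(d,l)=\begin{cases}
2^d\{(2^l/N')^{1/(1+\theta)}+\delta_N(1+(d_N-d)_+)\},& b\le1,\\
N^{-1/2}2^{((1+\kappa)d+l)/2},&1<b<1+1/\sigma,\\
N^{-1/2}2^{(d+l)/2}(1+d)^{1/2},& b\ge1+1/\sigma,
\end{cases}$$
and
$$S(d,l)=2^{-\sigma d-sl},\qquad\omega(d,l)=1+\min(d,l).$$
Here $S$ bounds the signal, since $[a_j]_l\le M_1S(d,l)$ by (2.2), and $w$ will bound the noise.

Call $l$ *active* at level $j$ if $w(d,l)\le S(d,l)$. Let $\tilde a_j$ be a measurable minimiser of
$$\max_{l\text{ active}}\frac{[\hat a_j-v]_l}{\omega(d,l)w(d,l)}\qquad\text{over }\{v:|v|_p\le M_12^{-js}\}.$$
If no $l$ is active, as happens for all large $j$, put $\tilde a_j=0$. Finally, let
$$\tilde f_N=\sum_{k\in K_0}\hat\alpha_{0k}\phi(\cdot-k)+\sum_{j\ge0}\sum_{k\in K_j}\tilde a_{jk}\psi(2^j\cdot-k). \tag{2.5}$$
This estimator does not depend on $r$ or $A$. The idea of fitting in a multiscale norm under a smoothness constraint goes back to Nemirovskii (1985).

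## 3 Main Results

We first compare a sum of $\mathrm{MTP}_2$ variables with an independent sum. The proof combines duplicated variables, as in Ginibre (1970), with the domination argument of Newman (1980).

Let $X'$ be an independent copy of $X$. For a continuous function $g$, put
$$\varepsilon_i=\operatorname{sign}(X_i-X_i'),\qquad\Delta_i=|g(X_i)-g(X_i')|,\qquad T_{ik}=E(\Delta_i\Delta_k\varepsilon_i\varepsilon_k).$$

**Lemma 3.1** Let $X\in[0,1]^n$ be $\mathrm{MTP}_2$, and let $X_1^*,\dots,X_n^*$ be independent with the same marginals. If $\Phi'$ is Lipschitz with constant $2$, then
$$E\Phi\Big(\sum_ig(X_i)\Big)\le E\Phi\Big(\sum_ig(X_i^*)\Big)+\sum_{i<k}T_{ik}.$$

**Proof:** By rounding to finer and finer grids and using bounded convergence, we may suppose that $X$ is finite-valued, with mass function $P$.

Condition on $W=(X\wedge X',X\vee X')=(y^-,y^+)$. Coordinates with $y_i^-=y_i^+$ are fixed and have $\Delta_i=0$. The remaining signs $\varepsilon$ determine $X=y(\varepsilon)$ and $X'=y(-\varepsilon)$. Their conditional mass function is proportional to $P(y(\varepsilon))P(y(-\varepsilon))$. This is symmetric, and both factors satisfy (1.1). So, given $W$, the signs have mean zero and are associated by the FKG theorem.

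Fix $k$ and a real number $z$, and put $Y=z+\sum_{i<k}g(X_i)$. Then
$$\Phi(Y+g(X_k))-\Phi(Y+g(X_k'))=\varepsilon_k\Psi,\qquad\Psi=\Phi(Y+g(y_k^+))-\Phi(Y+g(y_k^-)).$$
Changing $\varepsilon_i$, $i<k$, changes $\Psi$ by at most $2\Delta_i\Delta_k$. Hence $\Delta_k\sum_{i<k}\Delta_i\varepsilon_i-\Psi$ is nondecreasing in the signs, and its conditional covariance with $\varepsilon_k$ is nonnegative. It follows that $E(\varepsilon_k\Psi)\le\sum_{i<k}T_{ik}$.

Now substitute $z=\sum_{i>k}g(X_i^*)$, with $X^*$ independent of $(X,X')$, and sum over $k$. The expectations telescope. ∎

Let $F$ be the distribution function of $f$. The *mass* and *depth* of an interval $[x_1,x_2]$ are
$$\pi=F(x_2)-F(x_1),\qquad\delta=\min(F(x_2),1-F(x_1)).$$
Note that $\pi\le\delta$. Put $e_{ik}=4\operatorname{Cov}(F(X_i),F(X_k))$.

**Lemma 3.2** Assume (A1) and (A2), and let $i\ne k$. Put $U=F(X_i)$, $V=F(X_k)$ and $H(x,y)=P(U\le x,V\le y)-xy$.

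(a) We have $0\le H\le e_{ik}\le4\|f\|_\infty^2\operatorname{Cov}(X_i,X_k)$.

(b) Suppose $|g|\le1$ and $g$ vanishes outside an interval of mass $\pi>0$ and depth $\delta$. If $e_{ik}\le\delta/20$, then $T_{ik}\le160\,e_{ik}\pi^2/\delta^2$.

**Proof:** Write $e=e_{ik}$. Almost surely $g(X_i)=g\circ F^{-1}(U)$. The function $g\circ F^{-1}$ is continuous off a countable set and vanishes outside $I'=[F(x_1),F(x_2)]$.

Spread the law of $(U,V)$ uniformly over each square of a regular grid. This gives a step density $\gamma$ with uniform marginals that satisfies (1.1). As the mesh tends to zero, $H$, $e$ and $T_{ik}$ converge. We may therefore work with such a $\gamma$, assuming only $e\le\delta/12$ in (b).

By (1.1), $P(V\le y\mid U=x)$ is nonincreasing in $x$, and likewise with $U$ and $V$ exchanged. So $H$ is concave in each variable and vanishes on the boundary of the square. It is therefore nonnegative, and it dominates $H(x,y)$ times the product of the unit tent functions peaking at $x$ and $y$. Hence
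$$H(x,y)\le4\iint H=e,\qquad|\partial_xH|\le\frac e{\min(x,1-x)},$$
and similarly for $\partial_yH$. The last inequality in (a) follows from Hoeffding's covariance formula.

For (b), let $\mathcal D=\gamma(x,y)\gamma(x',y')-\gamma(x,y')\gamma(x',y)$. By (1.1), $(x-x')(y-y')\mathcal D\ge0$. Exchanging $y$ and $y'$ gives, as in Nelsen (1992),
$$T_{ik}=\tfrac12\int\Delta_i\Delta_k|\mathcal D|,\qquad \tfrac12\int|\mathcal D|=E\varepsilon_i\varepsilon_k=4EH(U,V)+e\le5e. \tag{3.1}$$
Thus $T_{ik}\le20e$, which suffices if $\pi\ge\delta/2$.

If $\pi<\delta/2$, then after reflecting both variables if necessary we have $I'=[\delta-\pi,\delta]\subset[\delta/2,2/3]$. Fix $x,y\in I'$ off the grid lines. For each of the four rectangles $J_1\times J_2$ into which $(x,y)$ divides the square, put
$$Q=P(U\in J_1,V\in J_2),\qquad Q'=P(U\in J_1\mid V=y)P(V\in J_2\mid U=x).$$
These differ from $|J_1||J_2|$ by at most $e$ and $4e/\delta$ respectively, so $|Q-Q'|\le5e/\delta$. On the rectangle, $\mathcal D$ has constant sign, and its integral in $(x',y')$ is $\gamma(x,y)Q-Q'$.

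For $[0,x]\times[y,1]$ this integral is nonpositive, and $Q\ge\delta/6-e\ge\delta/12$. For $[x,1]\times[y,1]$ it is nonnegative, and $Q\ge1/9$. Together these give $|\gamma(x,y)-1|\le60e/\delta^2$. Summing over the four rectangles,
$$\int|\mathcal D|\,dx'dy'\le|\gamma(x,y)-1|+20e/\delta\le80e/\delta^2.$$
Finally, insert $\Delta_i\le1_{I'}(x)+1_{I'}(x')$ and the same bound for $\Delta_k$ into (3.1), and use the symmetries of $|\mathcal D|$. ∎

Put $\Gamma(\delta)=N^{-1}\sum_{n=1}^N\min(\delta,n^{-b})$. Then
$$\Gamma(\delta)\le C\delta^{1-\theta}/N\quad(b>1),\qquad\Gamma(\delta)\le C\delta_N^2\quad(b\le1). \tag{3.2}$$
We deal with the strongly correlated pairs by a colouring, in the manner of Janson (2004).

**Lemma 3.3** Assume (A1) and (A2). Let $g$ be as in Lemma 3.2(b), and put $\zeta=N^{-1}\sum_i(g(X_i)-Eg(X_i))$. There is a sum $Z$ of independent centred variables, each bounded by $C\delta^{-\theta}/N$, such that $EZ^2\le C\pi\delta^{-\theta}/N$ and, for all $t\ge0$,
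$$E(|\zeta|-t)_+^2\le E(|Z|-t)_+^2+C\,\Gamma(\delta)\pi^2/\delta^2.$$

**Proof:** Call distinct $i,k$ linked if $e_{ik}>\delta/20$. By (A1) and Lemma 3.2(a), there is a positive integer $m\le C\delta^{-\theta}$ such that each index has at most $m/4$ links. If $m\ge N$, take $Z=g(X_1)-Eg(X_1)$ and use convexity.

Otherwise distribute the indices, one at a time, among $m$ classes. When $i$ is placed, at most $m/2$ classes have $2N/m$ or more members, and at most $m/4$ contain an index linked to $i$. Among the remaining classes, choose one with the smallest sum of $e_{ik}$ over its members $k$. That sum is at most
$$\frac4m\sum_{k\ne i}\min(\delta,e_{ik})\le\frac{CN\Gamma(\delta)}m.$$
In the end each class has at most $3N/m$ members and no linked pair.

Now $\zeta$ is the average over the classes of $(m/N)\sum_{i\in\text{class}}(g(X_i)-Eg(X_i))$. Apply convexity and then Lemmas 3.1 and 3.2, with $\Phi(z)=(|z|-t)_+^2$. The total error is at most
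$$\frac1m\cdot\frac{m^2}{N^2}\cdot\frac{160\pi^2}{\delta^2}\cdot N\cdot\frac{CN\Gamma(\delta)}m,$$
which has the required order. By Jensen's inequality, the independent sum belonging to the largest class has the largest value of $E\Phi$. We take it as $Z$. ∎

Fix a level $j$, and let $\pi_k,\delta_k$ be the mass and depth of $I_{jk}$. Indices with $\pi_k=0$ carry no estimation error and are left out of all sums. Put
$$G_\eta=\{x:\min(F(x),1-F(x))\le\eta\}.$$

**Lemma 3.4** Under (A2), $2^j\pi_k\le C\delta_k^\lambda$. Moreover, for $a>0$ and $0<\eta\le\eta'$,
$$\sum_{\delta_k\le\eta}\pi_k\delta_k^{a-1}\le C_a\eta^a,\qquad\sum_{\delta_k>\eta}\pi_k\delta_k^{-a-1}\le C_a\eta^{-a},\qquad\sum_{\eta<\delta_k\le\eta'}\frac{\pi_k}{\delta_k}\le C\Big(1+\log\frac{\eta'}\eta\Big).$$

**Proof:** Averaging (2.3) over $0<t<h$ gives $f(x)\le Ch^\sigma+CF(x)/h$. Optimising over $h$ gives $f\le CF^\lambda$, and similarly $f\le C(1-F)^\lambda$. Since $I_{jk}\subset G_{\delta_k}$, the first claim follows.

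The intervals $I_{jk}$ have bounded overlap, so $\sum_{\delta_k\le\eta}\pi_k\le CP(X_1\in G_\eta)\le C\eta$. Summing over dyadic ranges of $\delta_k$ gives the three bounds. ∎

**Lemma 3.5** Assume (A1) and (A2). Let $\xi=\hat a_j-a_j$ or $\xi=\hat\alpha_j-\alpha_j$, and let $0\le l\le j$. If $b>1$, suppose also that $w(d,l)\le2^{-\sigma d}$. Then
$$E[\xi]_l^2\le Cw(d,l)^2.$$

**Proof:** Write $w=w(d,l)$, $v=2^j/N$ and $\eta=2^{-(\sigma+1)d}$. Then
$$\eta^\lambda=2^{-\sigma d},\qquad\eta^{\lambda-1}=2^d,\qquad\eta^{\lambda-\theta}=2^{\kappa d}.$$
Lemma 3.3 gives $E(|\xi_k|-t)_+^2\le E(|Z_k|-t)_+^2+\Theta_k$. Here the summands of $Z_k$ are bounded by $Cv\delta_k^{-\theta}$, and
$$EZ_k^2\le V_k:=C2^jv\pi_k\delta_k^{-\theta}\le Cv\delta_k^{\lambda-\theta},\qquad\Theta_k:=C4^j\Gamma(\delta_k)\pi_k^2/\delta_k^2.$$
For any set $\mathcal K$ of indices and any $t\ge0$,
$$[\xi]_l\le t+2^{-l}\sum_{k\in\mathcal K}|\xi_k|+\Big(2^{-l}\sum_{k\notin\mathcal K}(|\xi_k|-t)_+^2\Big)^{1/2}. \tag{3.3}$$
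All sums below are estimated by Lemma 3.4.

*Case $b>1$.* Take $\mathcal K$ empty. By (3.2), $\Theta_k\le CV_k\pi_k/\delta_k\le CV_k$. Therefore
$$2^{-l}\sum_{\delta_k\le\eta}E\xi_k^2\le C2^dv\eta^{1-\theta}=Cv2^{\kappa d}\le Cw^2.$$
We also have
$$\sum_{\delta_k>\eta}\Theta_k\le Cv\sum_{\delta_k>\eta}\pi_k\delta_k^{\lambda-\theta-1}\le Cw^2,$$
because the last sum is $O(2^{\kappa d})$ if $\kappa>0$ and $O(1+d)$ otherwise. It remains to find $t\le Cw$ such that
$$2^{-l}\sum_{\delta_k>\eta}E(|Z_k|-t)_+^2\le Cw^2. \tag{3.4}$$

Suppose $\kappa>0$. Then $w^2=v\eta^{\lambda-\theta}$ and $v\eta^{-\theta}=w^22^{\sigma d}\le w$. So for $\delta_k>\eta$, both $V_k^{1/2}$ and the summands of $Z_k$ are bounded by $Cw(\eta/\delta_k)^{(\theta-\lambda)/2}$. Rosenthal's inequality with exponent $a=2+2/(\theta-\lambda)$ gives
$$E(|Z_k|-w)_+^2\le w^{2-a}E|Z_k|^a\le CV_k\eta/\delta_k.$$
With $t=w$, the left side of (3.4) is thus at most $C2^dv\eta^{1-\theta}=Cw^2$.

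Suppose $\kappa\le0$. Then $w^2=v(1+d)$ and $V_k\le Cv$. For $\delta_k>\eta$, the summands are bounded by $Cv2^{\sigma d}\le Cv/w$. Bernstein's inequality gives $P(|Z_k|>xw)\le2e^{-cx(1+d)}$ for $x\ge1$. If $t$ is a sufficiently large constant multiple of $w$, then $E(|Z_k|-t)_+^2\le Cw^22^{-d}$. This gives (3.4), since $|K_j|\le C2^{d+l}$.

*Case $b\le1$.* Put $\rho=\delta_N+(2^l/N')^{1/(1+\theta)}$. Take $t=0$ and $\mathcal K=\mathcal K_0\cup\mathcal K_1$, where
$$\mathcal K_0=\{k:\delta_k\le\rho\},\qquad\mathcal K_1=\{k:\rho<\delta_k\le\eta,\ \Theta_k>V_k\}.$$

Suppose $\rho<1/2$. For each of the two half-lines forming $G_\rho$, the indicators that $X_i$ and $X_{i'}$ fall in it have covariance at most $\min(\rho,e_{ii'})$, by Lemma 3.2(a). So the empirical measure of $G_\rho$ has mean $2\rho$ and variance at most $C\Gamma(\rho)\le C\rho^2$. Its second moment is thus at most $C\rho^2$, which is also trivially true for $\rho\ge1/2$. By bounded overlap, $\mathcal K_0$ contributes at most $C2^d\rho$ to the root mean square of (3.3).

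By Minkowski's inequality, $\mathcal K_1$ contributes at most
$$C2^d\delta_N\sum_{\rho<\delta_k\le\eta}\pi_k/\delta_k\le C2^d\delta_N(1+(d_N-d)_+).$$

The mean square of the last term in (3.3) is at most
$$2^{1-l}\sum_{\delta_k>\rho}V_k+2^{-l}\sum_{\delta_k>\eta}\Theta_k\le C4^d\frac{2^l}{N'}\rho^{1-\theta}+C2^d\delta_N^2\eta^{\lambda-1}\le C4^d\rho^2.$$
For $b=1$ the first sum produces a factor $\log N$, which is absorbed in $N'$. The three bounds together prove the lemma. ∎

We can now bound the risk of (2.5). Let
$$\Lambda_j=\max_{l\text{ active}}\frac{[\hat a_j-a_j]_l}{\omega(d,l)w(d,l)}.$$
Active indices satisfy the hypothesis of Lemma 3.5, so $E\Lambda_j^2\le C\sum_l\omega(j-l,l)^{-2}\le C$. Since $a_j$ is feasible in the minimisation, $[\tilde a_j-a_j]_l\le2\Lambda_j\omega w$ for active $l$. For every $l$, we also have $[\tilde a_j-a_j]_l\le2M_1S$. The coefficients $\hat\alpha_{0k}$ contribute at most $Cw(0,0)$. By (2.1), (2.2) and Minkowski's inequality,
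$$(E\|\tilde f_N-f\|_r^2)^{1/2}\le C\sum_{d,l\ge0}\omega(d,l)\,2^{-d/r}\min(S(d,l),w(d,l)). \tag{3.5}$$
When $r=\infty$, only the terms with $l=0$ are needed.

**Lemma 3.6** Let $\mu>0$, $\nu\ge0$ and $L\ge1$. For $z=(d,l)$ in the nonnegative quadrant, put
$$h(z)=2^{-d/r}\min(2^{-\sigma d-sl},2^{\mu d+\nu l-L}),\qquad z_1=\Big(\frac L{\sigma+\mu},0\Big),\qquad z_2=\Big(0,\frac L{s+\nu}\Big).$$
Thus $h(z_1)=2^{-Ls'/(\sigma+\mu)}$ and $h(z_2)=2^{-Ls/(s+\nu)}$. The following bounds on sums over integer points hold with $C$ independent of $L$.

(a) $\sum(L+|z|)^2h(z)\le CL^4\max(h(z_1),h(z_2))$.

(b) $\sum(1+|z-z_i|)^2h(z)\le Ch(z_i)$ holds for $i=1$ if $h(z_1)>h(z_2)$. It holds for $i=2$ if $h(z_2)>h(z_1)$ and $\nu>0$.

(c) If $r=\infty$, the bound in (b) holds for $i=1$ when the sum is restricted to $l=0$.

**Proof:** The function $\log_2h$ is concave. It is affine on the triangle with vertices $0,z_1,z_2$ and on the rest of the quadrant, where it decreases linearly at infinity. Also $h(0)\le h(z_2)$, strictly if $\nu>0$. So the maximum of $h$ is attained at $z_1$ or $z_2$. Part (a) follows by treating $|z|\le CL$ and $|z|>CL$ separately.

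In (b) and (c) the maximiser is unique on the relevant set. A concave, piecewise affine function with unique maximiser $z_i$ satisfies $\log_2h(z)\le\log_2h(z_i)-c|z-z_i|$. The constant $c$ does not depend on $L$, because $\log_2h$ is homogeneous in $(d,l,L)$. ∎

Call the parameters a *boundary case* if $r<\infty$ and $D_N$ and $B_N$ contain the same power of $N$, or if $r=1$ and $b<1$. We apply Lemma 3.6 to (3.5), noting that $\omega(z)\le1+|z-z_i|$ for both $i$. First suppose that $r<\infty$ and that we are not in a boundary case.

- If $1<b<1+1/\sigma$, take $2^{-L}=N^{-1/2}$, $\mu=(1+\kappa)/2$ and $\nu=1/2$. Since $2\sigma+1+\kappa=(\sigma+1)(1+\theta)$, we get $h(z_1)=B_N$ and $h(z_2)=D_N$.

- If $b\ge1+1/\sigma$, take $\mu=\nu=1/2$. When $D_N$ dominates, take $2^{-L}=N^{-1/2}$ and use $1+d\le1+|z-z_2|$. When $B_N$ dominates, take $2^{-L}=(\log N/N)^{1/2}$ and use $1+d\le C(1+|z-z_1|)\log N$.

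- If $b\le1$, treat the two terms of $w$ separately, with $\mu=1$.

  For the first term, $\nu=1/(1+\theta)$ and $2^{-L}=(N')^{-\nu}$, so $h(z_2)=D_N$. If $b=1$, then $h(z_1)=B_N$. If $b<1$, then $h(z_1)$ is smaller than $B_N$ by a power of $N$, so (a) suffices should $h(z_1)=h(z_2)$.

  For the second term, $\nu=0$ and $2^{-L}=\delta_N$, so $z_1=(d_N,0)$ and $h(z_1)=B_N$. Part (b) applies when $r>1$. When $r=b=1$, part (a) gives $CB_N\log^4N\le CD_N$.

For $r=\infty$ we use part (c), with the choices above for which $h(z_1)\le B_N$. In a boundary case we use part (a), taking $2^{-L}=N^{-1/2}$ if $b>1$. We conclude that
$$\sup_{\mathcal P_N}E\|\tilde f_N-f\|_r^2\le CR_N^2, \tag{3.6}$$
with an extra factor $(\log N)^8$ in a boundary case.

We turn to lower bounds. Put
$$\mathcal R_N=\inf_T\sup_{\mathcal P_N}E\|T-f\|_r^2,$$
where $T$ ranges over all estimators. Fix a $C^\infty$ density $f_0$ supported in $[1/2,1]$, with $f_0\ge1$ on $[5/8,7/8]$, and suppose that $M\ge M_0:=\|f_0\|_{B^s_{p,q}}+1$.

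For smooth $\chi$ supported in $[0,1]$ and $n$ disjoint intervals $(x_k,x_k+h)$ with $h\le1$, we have the standard estimate
$$\Big\|\sum_{k=1}^n\pm\chi((\cdot-x_k)/h)\Big\|_{B^s_{p,q}}\le C_\chi h^{-s}(nh)^{1/p}. \tag{3.7}$$
Below, $\chi_1$ is such a function that is a density, and $\chi_0\ne0$ is one with integral zero. The constant $c_1>0$ is chosen sufficiently small.

**Lemma 3.7** $\mathcal R_N\ge cB_N^2$.

**Proof:** Put $h=\delta_N^{1/(\sigma+1)}$, so that $B_N=h^{s'}$.

If $b\ge1+1/\sigma$, use independent samples from the densities $f_0+c_1h^\sigma\chi_0((\cdot-x_k)/h)$, with order $1/h$ disjoint locations in $[5/8,7/8]$. These satisfy (A2), and their mutual $L_r$-distances are of order $c_1h^{s'}$. The Kullback divergences between the samples are at most $Cc_1^2Nh^{2\sigma+1}=Cc_1^2\log N$. Fano's lemma gives the claim (see Tsybakov (2009), Chapter 2).

Now let $b<1+1/\sigma$. Put $\delta=c_1\delta_N$, $m=\delta_N^{-1/b}$ and
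$$u_k=\delta+(1-\delta)(1+k/m)^{-b},\qquad k\ge0.$$
We construct an $\mathrm{MTP}_2$ renewal process with this renewal sequence, following ideas of Kaluza (1928) and Burton and Waymire (1986).

The Laplace transform of the gamma law shows that $u_k=\int x^k\,d\mu$ for a nondegenerate probability measure $\mu$ on $[0,1]$. On $L_2(\mu)$, let $\mathsf T$ be multiplication by $x$, and let $\Pi$ be the projection orthogonal to the constants. Put $\tau_k=\langle1,\mathsf T(\Pi\mathsf T)^{k-1}1\rangle$. Insert $\Pi+(I-\Pi)$ between the factors of $\mathsf T^n$ and sort by the first occurrence of $I-\Pi$. This gives the renewal equation $u_n=\sum_{k=1}^n\tau_ku_{n-k}$.

Moreover,
$$\tau_k=\langle\mathsf T^{1/2}1,(\mathsf T^{1/2}\Pi\mathsf T^{1/2})^{k-1}\mathsf T^{1/2}1\rangle,\qquad\tau_2=u_2-u_1^2>0.$$
By the spectral theorem, $(\tau_k)$ is positive and log-convex. Since $u_k\to\delta>0$, it is a probability distribution with mean $1/\delta$. Let $(Y_i)$ be the indicator sequence of the stationary renewal process with these gaps.

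Given $Y_{-n}=Y_n=1$, every configuration in between has positive probability. Given all the other sites, the odds of a renewal at a site are $\tau_a\tau_{a'}/\tau_{a+a'}$, where $a,a'$ are the distances to the neighbouring renewals. By log-convexity these odds do not decrease when renewals are added. For a positive mass function this implies (1.1) (Karlin and Rinott (1980), Proposition 2.1). As $n\to\infty$, the conditional marginals converge to those of $Y$, because $u_k\to\delta$. Hence $Y$ is $\mathrm{MTP}_2$.

Given $Y$, let the $X_i$ be independent, with density $g=h^{-1}\chi_1(\cdot/h)$ if $Y_i=1$ and $f_0$ otherwise. Their joint density is
$$P\big(Y_i=1_{\{x_i<1/2\}},\ i\le N\big)\prod_i(g+f_0)(x_i),$$
which satisfies (1.1). The covariance at lag $k$ is at most $\delta(u_k-\delta)\le c_1k^{-b}$, so (A1) holds. The marginal density $f_1=(1-\delta)f_0+\delta g$ satisfies (A2) by (3.7), and $\|f_1-f_0\|_r\ge cc_1h^{s'}$.

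Conditioning on the first renewal in $[1,N]$ shows that
$$P(Y_i=1\text{ for some }1\le i\le N)\sum_{k=0}^{N-1}u_k\le E\sum_{i=1}^{2N}Y_i=2N\delta.$$
The sum on the left is at least a constant times $m$, $m\log N$ or $N^{1-b}m^b$, according as $b>1$, $b=1$ or $b<1$. Each of these equals $N\delta_N$. So for small $c_1$ there is no renewal with probability at least $1/2$.

On that event the sample is independent with density $f_0$. Writing $E_0$ and $E_1$ for expectation under the independent law and under the constructed law, we obtain
$$E_0\|T-f_0\|_r+2E_1\|T-f_1\|_r\ge\|f_1-f_0\|_r$$
for every estimator $T$. ∎

**Lemma 3.8** $\mathcal R_N\ge cD_N^2$.

**Proof:** Put $h=D_N^{1/s}$. Choose an integer $J$ and block lengths $m_1>\dots>m_J$ as follows.

- If $b>1$, let $J=1$ and $m_1=1$.
- If $b<1$, let $J=1$ and $m_1=\lfloor h^{-s/b}\rfloor$.
- If $b=1$, let $J=\lfloor(s/2)\log_2(1/h)\rfloor$ and $m_i=2^{2J+1-i}$.

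In every case,
$$m_i\le N,\qquad m_i^{-b}\ge h^s,\qquad J^{1+s}\sum_im_i^{-b}\le C,\qquad Nh^{2s+1}m_i^{b-1}\le CJ. \tag{3.8}$$

Divide $[0,1/2)$, from left to right, into equal intervals $\Omega_1,\dots,\Omega_J$. Let $g_i$ be the density $f_0$ rescaled to $\Omega_i$, so that $g_i\ge J$ on the middle half of $\Omega_i$. Inside these middle halves choose $n\asymp1/h$ disjoint intervals $(x_k,x_k+h)$. Put $\rho_i=c_1m_i^{-b}$, and for $\varepsilon\in\{-1,1\}^n$ define
$$f_\varepsilon=\Big(1-\sum_i\rho_i\Big)f_0+\sum_i\rho_ig_i+c_1^2h^s\sum_k\varepsilon_k\chi_0((\cdot-x_k)/h).$$
By (3.7) and (3.8), this is a density satisfying (A2). It is at least $J\rho_i/2$ on the middle half of $\Omega_i$.

Define laws $Q_i$ on $\mathbb R^{m_i}$ backwards, starting from $m_{J+1}=1$ and the law $Q_{J+1}$ with density $f_0$. Put
$$\rho_i'=\frac{\rho_i}{1-\rho_1-\dots-\rho_{i-1}}\le2\rho_i.$$
Under $Q_i$, with probability $\rho_i'$ all coordinates equal a single draw from $f_\varepsilon1_{\Omega_i}/\rho_i$. Otherwise they form $m_i/m_{i+1}$ independent blocks with law $Q_{i+1}$. Let $(X_i)$ consist of independent blocks with law $Q_1$. Its marginal density is $f_\varepsilon$.

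Each $Q_i$ is $\mathrm{MTP}_2$, by induction. Both components of the mixture are $\mathrm{MTP}_2$, and all values of the first lie below all values of the second. This gives (1.1) for every discretisation that separates the two ranges. Monotone coarsening preserves (1.1) (Fallat et al. (2017), Proposition 3.4), so it holds for all discretisations.

The $i$-th mixing step adds at most $2\rho_i'$ to a covariance, and only at lags below $m_i$. The covariance at lag $k$ is therefore at most $4\sum_{m_i>k}\rho_i\le Cc_1k^{-b}$. Thus (A1) holds.

To each block at stage $i$, attach an independent variable that equals the common draw with probability $\rho_i'$ and a dummy symbol otherwise. The sample is a function of these variables and of independent draws from $f_0$. Changing one sign located in $\Omega_i$ affects the laws of at most $2N/m_i$ of the variables. Bounding Kullback divergence by $\chi^2$-divergence, the divergence between the two samples is at most
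$$C\,\frac N{m_i}\cdot\frac{c_1^4h^{2s+1}}{J\rho_i}\le Cc_1^3,$$
by (3.8). Assouad's lemma (Tsybakov (2009), Theorem 2.12) now bounds the worst expected $L_1[0,1]$-loss below by $cnh^{s+1}\ge cD_N$. The $L_r$-loss is at least as large. ∎

Combining (3.6) with Lemmas 3.7 and 3.8 gives the main result.

**Theorem 3.9** Let $1\le p,q,r\le\infty$, $s>1/p$, $b>0$, $A>0$ and $M\ge M_0$. Let $\mathcal P_N$ be the class defined by (A1) and (A2). Outside the boundary cases, for all large $N$,
$$cR_N^2\le\inf_T\sup_{\mathcal P_N}E\|T-f\|_r^2\le\sup_{\mathcal P_N}E\|\tilde f_N-f\|_r^2\le CR_N^2.$$
In a boundary case the same holds with $CR_N^2(\log N)^8$ on the right.

Lemma 3.5 also applies to the linear estimator, in the range of losses considered by Prakasa Rao (2003).

**Theorem 3.10** Let $\max(2,p)\le r<\infty$, and suppose that $N^{-s'/(2s'+1)}$ and $B_N$ contain different powers of $N$. Let $j_0$ be the largest integer with $2^{j_0}\le\min(N^{1/(2s'+1)},2^{d_N})$. Then the estimator (2.4) satisfies
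$$\sup_{\mathcal P_N}E\|\hat f_N-f\|_r^2\le C\max\big(N^{-s'/(2s'+1)},B_N\big)^2.$$
In particular, for $M\ge M_0$ it attains the minimax rate if $r=p$ or if $B_N$ is the larger term.

**Proof:** Since $|a_j|_r\le M_12^{-js'}$, the bias is at most $C2^{-j_0s'}$, which has the required order. For $b>1$, the choice of $j_0$ ensures $w(d,l)\le2^{-\sigma d}$ whenever $d+l=j_0$. By Lemma 3.5 and (2.2), the root mean square of the stochastic error is at most $C\Sigma$, where
$$\Sigma=\sum_{d+l=j_0}2^{-d/r}w(d,l).$$

If $b\ge1+1/\sigma$, then $\Sigma\le C(2^{j_0}/N)^{1/2}$.

If $1<b<1+1/\sigma$, the hypothesis says that $\kappa r\ne2$, and so
$$\Sigma\le C(2^{j_0}/N)^{1/2}\big(1+2^{j_0(\kappa/2-1/r)}\big).$$

If $b\le1$, the hypothesis excludes only $(b,r)=(1,2)$. Hence $j_0=\lfloor d_N\rfloor$ and $1/(1+\theta)<1-1/r$, so
$$\Sigma\le\delta_N2^{j_0(1-1/r)}\sum_{l\ge0}2^{-l(1-1/r)}\big(2^{l/(1+\theta)}+2+l\big)\le C\delta_N2^{j_0(1-1/r)}.$$

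In each case $\Sigma\le C2^{-j_0s'}$. ∎

## 4 Remarks

1. For $b>1$, the sequences in Lemmas 3.7 and 3.8 are strictly stationary and satisfy (1.2) with $\alpha=b-1$. Theorem 3.9 therefore also holds for the class of $\mathrm{MTP}_2$ sequences satisfying (1.2) and (A2), with or without stationarity. If $r\le2\le p$, the rate is $N^{-s/(2s+1)}$ for every $\alpha>0$. For $p=r=\infty$, it is
$$N^{-\frac{s(1+\alpha)}{(s+1)(2+\alpha)}}\quad\text{if }\alpha<1/s,\qquad\Big(\frac{\log N}N\Big)^{\frac s{2s+1}}\quad\text{if }\alpha\ge1/s.$$

2. For $b<1$ and $p=r=2$, the minimax mean integrated squared error has order $N^{-2bs/(2s+1)}$, as for $N^b$ independent observations. For the linear processes studied by Hall and Hart (1990), long-range dependence only adds a term of order $N^{-b}$ to the error under independence. The worst case here is larger.

3. The upper bounds do not use the ordering of the indices. They apply to any $N$ sites of an $\mathrm{MTP}_2$ field on $\mathbb Z^m$ that satisfies (A2) and $\operatorname{Cov}(X_i,X_k)\le C|i-k|^{-mb}$.

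4. The upper bounds need the lattice condition, and we do not claim them under association alone. They also use that $f$ is smooth on the whole line, so that it vanishes at the ends of its support. The estimator (2.5) depends on $s,p,M$ and $b$. For $b\le1$, the lower bound $D_N$ is proved with nonstationary sequences. We have not determined the logarithmic factors in the boundary cases.
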